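# When Does Strong Convergence Depend on the Algorithm? Extragradient, Projection and Proximal Methods for Systems of Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many maximal monotone operators with a common zero in a real Hilbert space. We study methods whose cycles consist of boundedly many forward–backward, extragradient and resolvent steps, with step sizes in compact subsets of the usual ranges and with summable regularization. We prove that whether such a method converges strongly for all starting data is determined by the total step size that each operator receives in each cycle. The type of the steps, their order and the regularization have no influence. If the step sizes keep fixed ratios, only the ratios matter. If there is one operator, or if all operators are angle-bounded, the step sizes do not matter either. For convex minimization we obtain a criterion in terms of sublevel sets, which also governs the Chambolle–Dossal version of FISTA. In contrast, for two inverse strongly monotone mappings on $\ell^2$, the ratios giving strong convergence can form any $G_\delta$ set, and no other set.

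## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$. The generalized mixed equilibrium problem (GMEP) asks for $x\in C$ such that
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\qquad \forall y\in C .$$
It contains the variational inequality problem (VIP), where $\Theta=0$ and $\varphi=0$. The VIP contains the convex minimization problem (CMP), where $A=\nabla f$, and the fixed point problem for $S:C\to C$, where $A=I-S$. Under the usual hypotheses each problem asks for a zero of a maximal monotone operator. A consistent system of them therefore reads
$$\text{find } x\in F:=\bigcap_{i=1}^m B_i^{-1}0\neq\emptyset. \tag{1}$$

For such a system, Ceng and Ho [1] studied the regularized hybrid extragradient scheme
$$\begin{aligned}
\tilde x_n&=U_{m',n}\cdots U_{1,n}x_n,\\
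t_n&=P_C\big(\tilde x_n-\mu_n(\nabla f+\alpha_nI)\tilde x_n\big),\\
z_n&=P_C\big(\tilde x_n-\mu_n(\nabla f+\alpha_nI)t_n\big),\\
x_{n+1}&=(1-\beta_n)x_n+\beta_n\big((1-\tau_n)z_n+\tau_nS^nz_n\big).
\end{aligned}\tag{2}$$
Each $U_{l,n}$ is a forward–backward step for a GMEP or a VIP, and $\sum\alpha_n<\infty$. They proved weak convergence, and they obtained strong convergence after adding a shrinking projection step.

Scheme (2) embodies many choices: the order of the problems, the step sizes, extragradient or gradient steps, the averaging and the regularization. Can any of these choices decide whether the convergence is strong for a given problem?

Strong convergence has mostly been studied one algorithm at a time. Counterexamples were found by Genel and Lindenstrauss [2] for Krasnoselskii's iteration, by Baillon [3] for the gradient flow, and by Hundal [4] for alternating projections. Further ones concern averaged projections [5] and FISTA [6].

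The closest general results compare a single operator's discretization with its flow. Passty [7], Sugimoto and Koizumi [8], and Contreras and Peypouquet [9] did so for square-summable steps; see the survey [10]. Güler [11] compared the proximal point algorithm for one convex function with the gradient flow without that restriction. These theorems do not cover the extragradient method with nonvanishing steps, or products of steps for different operators.

In this paper we attach to each method its *defect*, the largest limiting distance from an orbit to $F$. The defect vanishes exactly when all orbits converge strongly. For the class of methods in Definition 4 we prove the following.

1. The defect depends only on the total step size given to each operator in each cycle (Theorem 7).
2. If these sizes keep fixed ratios, it depends only on the ratios. If the operators are angle-bounded, it is the same for all methods (Theorem 8).
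3. For convex functions it can be read from the dyadic sublevel sets, and acceleration in the form of [12] does not change it (Theorem 9).
4. Without angle-boundedness, the dependence on the ratios can be as irregular as topology permits (Theorem 14).

Our class contains (2) when $S^n$ is replaced by a strict pseudocontraction $S$. The growing powers of a general asymptotically strict pseudocontraction are not covered.

## 2. Preliminaries

A mapping $A$ is $\eta$-inverse strongly monotone ($\eta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$. We identify operators with their graphs. For a maximal monotone $B$ and $\rho>0$, put $J_{\rho B}=(I+\rho B)^{-1}$ and $B^\rho=(I-J_{\rho B})/\rho$. We use these standard facts [13]:

- $B^\rho$ is $\rho$-ism, has the same zeros as $B$, and $(u-\rho B^\rho u,B^\rho u)\in B$.
- Every $\rho$-ism mapping on $H$ equals $B^\rho$ for some maximal monotone $B$.

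If $T$ is maximal monotone with domain in $C$ and $A:C\to H$ is monotone and Lipschitz, then $A+T$ is maximal monotone, by the contraction principle and Minty's theorem. For the VIP we take $T=N_C$. For the GMEP we take
$$Tx=\{\xi:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle\xi,y-x\rangle\ \ \forall y\in C\},\qquad x\in C\cap\operatorname{dom}\varphi .$$
Under the hypotheses of [1, Lemma 22], this $T$ is maximal monotone and $J_{rT}$ is the equilibrium resolvent used in (2). If $S$ is a $\kappa$-strict pseudocontraction, then $I-S$ is $\frac{1-\kappa}2$-ism.

**Lemma 1** (see [13, Chapter 5]). *Suppose $\|x_{n+1}-p\|\le\|x_n-p\|+\epsilon_n$ for all $p\in F$, where $\sum\epsilon_n<\infty$. Then $\lim d(x_n,F)$ exists. It is zero if and only if $\{x_n\}$ converges strongly to a point of $F$.*

**Definition 2.** Let $\mu>0$ and $0<\delta\le1$. The passage from $x$ to $x^+$ is a *$B$-step of size $\mu$ with constant $\delta$* if
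$$\|x^+-z\|^2+2\mu\langle w,x-z\rangle+\delta\|x^+-x\|^2\le\|x-z\|^2+\delta^{-1}\mu^2\|w\|^2,\qquad\forall (z,w)\in B. \tag{3}$$

The next lemma rests on the usual estimates behind the hybrid proximal extragradient framework of Solodov and Svaiter [14].

**Lemma 3.** *Let $0<\epsilon<1$, and let $A,T$ be as above. Each of the following is a $B$-step of size $\mu$ with constant $\epsilon/8$. In (i)–(iii), $x\in C$.*

(i) *Forward–backward: $B=A+T$, $A$ is $\eta$-ism, $\mu\le2\eta(1-\epsilon)$, and $x^+=J_{\mu T}(x-\mu Ax)$.*

(ii) *Extragradient: $B=A+N_C$, $A$ is $L$-Lipschitz, $\mu L\le1-\epsilon$, $y=P_C(x-\mu Ax)$, and $x^+=P_C(x-\mu Ay)$.*

(iii) *Tseng's step: $B=A+T$, $A$ is $L$-Lipschitz, $\mu L\le1-\epsilon$, $y=J_{\mu T}(x-\mu Ax)$, and $x^+=y-\mu(Ay-Ax)$.*

(iv) *Relaxed resolvent: $x^+=x-\mu B^\rho x$ with $\epsilon\le\mu/\rho\le2-\epsilon$.*

*Proof.* Put $y=x^+$ in (i) and $y=J_{\rho B}x$ in (iv). In all cases $\|x^+-y\|\le(1-\epsilon)\|x-y\|$, so $\|x^+-x\|\le2\|x-y\|$. By Young's inequality it suffices to prove
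$$\|x^+-z\|^2+2\mu\langle w,y-z\rangle\le\|x-z\|^2-\epsilon\|x-y\|^2. \tag{4}$$
With $v=(x-x^+)/\mu$ we have
$$\|x^+-z\|^2=\|x-z\|^2-\|x-y\|^2+\|x^+-y\|^2-2\mu\langle v,y-z\rangle .$$
In (iii) and (iv), $v\in By$, and (4) follows. In (i), $v-Ax\in Ty$, so
$$\langle v-w,y-z\rangle\ge\langle Ax-Az,y-z\rangle\ge-\|x-y\|^2/(4\eta),$$
and (4) follows again.

In (ii), the characterization of the two projections gives
$$\begin{aligned}\|x^+-z\|^2+2\mu\langle Ay,y-z\rangle&\le\|x-z\|^2-\|x-y\|^2-\|y-x^+\|^2+2\mu\langle Ax-Ay,x^+-y\rangle\\&\le\|x-z\|^2-(1-\mu^2L^2)\|x-y\|^2 .\end{aligned}$$
Moreover $\langle w,y-z\rangle\le\langle Az,y-z\rangle\le\langle Ay,y-z\rangle$. ∎

**Definition 4.** Fix $a,b>0$, $\delta\in(0,1]$ and an integer $k$.

A *string* from $x$ is a succession of at most $k$ steps, possibly none. Each is a $B_i$-step for some $i$, of size at most $b$ and with constant $\delta$.

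A *cycle* from $x$ produces a finite convex combination $x^+$ of end points of strings from $x$. The $i$th entry of its *step vector* is the same convex combination of the total sizes of the $B_i$-steps in these strings.

A *method* is a sequence of mappings $R_n:D\to D$, where $D$ contains the domain of at least one $B_i$, with the following property. There are vectors $\lambda_n=(\lambda_{i,n})_{i\le m}\in[a,kb]^m$ and summable $\alpha_n\ge0$ such that, for each $x\in D$, some cycle from $x$ with step vector $\lambda_n$ satisfies
$$\|R_nx-x^+\|\le\alpha_n(1+\|x\|).$$

An *orbit* is a sequence $x_{n+1}=R_nx_n$, $n\ge N$, with arbitrary *starting data* $N\ge1$ and $x_N\in D$. The *defect* of the method is
$$\Delta(R)=\sup_{\text{orbits}}\ \lim_{n\to\infty}d(x_n,F)\in[0,\infty].$$

Let $q^2$ denote the sum of the squared lengths of the steps in a string, averaged over the strings of a cycle. Taking $w=0$ in (3) gives
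$$\|x^+-x\|\le\sqrt k\,q,\qquad \|x^+-p\|^2+\delta q^2\le\|x-p\|^2\quad(p\in F). \tag{5}$$
Hence orbits are bounded and Lemma 1 applies. So $\Delta(R)=0$ exactly when every orbit converges strongly to a point of $F$. We define the defect of any other family of trajectories by the same formula.

**Example 5.** In (2), replace $S^n$ by a $\kappa$-strict pseudocontraction $S$. Let $\inf\beta_n>0$, and keep the step sizes in compact subsets of their ranges: $(0,2\eta_l)$ for $U_{l,n}$, $(0,1/L)$ for $\mu_n$, and $(0,1-\kappa)$ for $\tau_n$. Here $\eta_l$ is the ism constant of the $l$th problem and $L$ is the Lipschitz constant of $\nabla f$.

Then (2) is a method on $D=C$. Without regularization it is a convex combination of one string and the empty string. The regularization changes $z_n$ by $O(\alpha_n(1+\|x_n\|))$, and the last Mann step is nonexpansive.

**Definition 6** (Brezis and Browder [15]). $B$ is *angle-bounded* if there is $\gamma\ge1$ such that
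$$\langle w-v',x-z\rangle\le\gamma\langle v-v',x-x'\rangle\qquad\forall (x,v),(x',v'),(z,w)\in B .$$

Subdifferentials, normal cones and all 3-cyclically monotone operators are angle-bounded with $\gamma=1$.

Finally, let $\Psi$ be proper, lower semicontinuous and convex, with $\min\Psi=0$ attained at $p$. The solution of $\dot u\in-\partial\Psi(u)$ with $u(0)\in\operatorname{dom}\Psi$ has the following properties [16, Chapter III]. The function $\Psi(u(t))$ decreases continuously to $0$, and
$$\begin{gathered}\tfrac12\tfrac d{dt}\|u-z\|^2\le\Psi(z)-\Psi(u),\qquad\int_0^\infty\|\dot u\|^2=\Psi(u(0)),\\ \int_0^\infty t\|\dot u\|^2=\int_0^\infty\Psi(u)\le\tfrac12\|u(0)-p\|^2 .\end{gathered} \tag{6}$$
We write $\Delta(\Psi)$ for the defect of these trajectories with respect to $\operatorname{argmin}\Psi$.

## 3. Strong Convergence Theorems

In this section we compare each method with the equation
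$$\dot u(t)=-\sum_{i=1}^m\lambda_{i,n}B_i^\rho u(t),\qquad n\le t<n+1. \tag{7}$$
A *flow line* is a solution on $[N,\infty)$, for any integer $N\ge1$.

To prove an inequality $\Delta\le\Delta'$ between two defects, we always use the same principle. It suffices to follow a tail of each trajectory of the first family, within an arbitrarily small distance, by a trajectory of the second.

**Theorem 7.** *Let $B_1,\dots,B_m$ be maximal monotone with $F\neq\emptyset$, and let $R$ be a method with step vectors $\lambda_n$. Then every orbit converges weakly to a point of $F$, and $\Delta(R)$ equals the defect of (7) for every $\rho>0$. In particular, two methods with the same step vectors have the same defect.*

*Proof.* Fix $p\in F$. The letter $M$ denotes constants that depend only on the fixed parameters and on a bound for the distances of the starting points from $p$. The proof has five steps.

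*Step 1: flow lines.* Put $w_i=B_i^\rho u$ and $W^2=\sum\|w_i\|^2$. Since $\langle w_i,u-p\rangle\ge\rho\|w_i\|^2$, the distance from $u(t)$ to each point of $F$ is nonincreasing, and $\int_N^\infty W^2\le M$. As $W$ is Lipschitz in $t$, it tends to $0$. So all weak cluster points of $u$ lie in $F$, and $u$ converges weakly by Opial's lemma.

*Step 2: independence of $\rho$.* Let $u'$ solve (7) with $\rho'$ in place of $\rho$. As in the classical construction of nonlinear semigroups [16], monotonicity gives
$$\langle w_i-w_i',u-u'\rangle\ge\langle w_i-w_i',\rho w_i-\rho'w_i'\rangle\ge-(\rho+\rho')\|w_i\|\|w_i'\| .$$
Therefore
$$\sup_{t\ge N}\|u-u'\|^2\le\|u(N)-u'(N)\|^2+M\Big(\int_N^\infty W^2\int_N^\infty W'^2\Big)^{1/2}. \tag{8}$$
Given $u$, take $N$ large and $u'(N)=u(N)$. The first integral is small and the second is bounded. By symmetry, the two defects are equal. From now on let $\rho\ge b/\delta$.

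*Step 3: one cycle.* Let $u\in H$ be arbitrary, with $w_i$ and $W$ as above. Consider a $B_i$-step $y\to y^+$ of size $\mu$. Apply (3) with $(z,w)=(u-\rho w_i,w_i)$. Since $\delta^{-1}\mu^2\le\mu\rho$, the terms in $\|w_i\|^2$ have a nonpositive sum, and we get
$$\|y^+-u\|^2-\|y-u\|^2+2\mu\langle w_i,y-u\rangle\le2\rho\|y^+-y\|\,\|w_i\| .$$
In a string from $x$, replacing $y$ by $x$ in the inner product costs at most $2b\|y-x\|\|w_i\|$. Now sum along each string and average over the strings, using the convexity of $\|\cdot-u\|^2$. For a cycle with step vector $\lambda_n$ this gives
$$\|x^+-u\|^2-\|x-u\|^2+2\sum_i\lambda_{i,n}\langle w_i,x-u\rangle\le MqW. \tag{9}$$

*Step 4: comparison for all times.* Let $\{x_n\}$ be an orbit and $u$ a flow line, both starting at $N$. Let $x_n^+$ and $q_n$ belong to the cycle from $x_n$. By (5), the orbit is bounded by $M$ and $\sum q_n^2\le M$.

Apply (9) with $x=x_n$ and $u=u(t)$, and integrate over $[n,n+1]$. The third term on the left is $\frac d{dt}\|x_n-u(t)\|^2$. The difference of the first two terms is an affine function of $u(t)$ with Lipschitz constant at most $2\sqrt k\,q_n$. Also $\|u(t)-u(n+1)\|\le M\int_n^{n+1}W$. Hence
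$$\|x_n^+-u(n+1)\|^2\le\|x_n-u(n)\|^2+Mq_n\int_n^{n+1}W .$$
Replacing $x_n^+$ by $x_{n+1}$ costs at most $M\alpha_n$. Summation gives
$$\sup_{n\ge N}\|x_n-u(n)\|^2\le\|x_N-u(N)\|^2+M\Big(\sum_{n\ge N}q_n^2\int_N^\infty W^2\Big)^{1/2}+M\sum_{n\ge N}\alpha_n. \tag{10}$$

*Step 5: conclusion.* Given an orbit, take $N$ large and $u(N)=x_N$. The sum of the $q_n^2$ in (10) is small and the integral is bounded. So $\Delta(R)$ is at most the defect of (7). Also, for every $\epsilon>0$, all weak cluster points of the orbit lie within $\epsilon$ of a single point of $F$. Hence the orbit converges weakly to a point of $F$.

Conversely, given a flow line, take $N$ large and $x_N=J_{\rho B_i}u(N)$, where $\operatorname{dom}B_i\subset D$. Then $\|x_N-u(N)\|\le\rho W(N)$ is small. The integral in (10) is now small and the sum of the $q_n^2$ is bounded. This proves the reverse inequality. ∎

For positive weights $\omega=(\omega_i)$ with sum $1$, let $\Delta_\omega$ be the defect of
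$$x_{n+1}=\sum_i\omega_iJ_{B_i}x_n .$$
This is a method with step vector $\omega$.

**Theorem 8.** *Assume the hypotheses of Theorem 7.*

(a) *If $\lambda_n=s_n\omega$ for some scalars $s_n$, then $\Delta(R)=\Delta_\omega$. In particular, if $m=1$, every method has the defect of the proximal point algorithm.*

(b) *If every $B_i$ is angle-bounded, then all methods have the same defect, whatever their step vectors.*

*Proof.* (a) The flow lines of (7) are time changes of the solutions of $\dot u=-\sum\omega_iB_i^\rho u$. Apply Theorem 7.

(b) Put $E_i(u)=\langle B_i^\rho u,u-p\rangle\ge0$ and $E=\sum E_i$. Let $w=B_i^\rho u$, $z=u-\rho w$, and define $w',z'$ similarly from $u'$. Definition 6, applied to $(z',w')$, $(p,0)$ and $(z,w)$, gives
$$\langle w,u'-u\rangle=\langle w,z'-z\rangle+\rho\langle w,w'-w\rangle\le\gamma\langle w',z'-p\rangle+\tfrac\rho4\|w'\|^2\le\gamma E_i(u').$$

Now let $u,u'$ be flow lines for two sequences of step vectors. Shift time so that both start at $0$, and suppose $u(0)=u'(0)$. For $\theta>0$,
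$$\tfrac d{dt}\|u(\theta t)-u'(t)\|^2\le M\big(\theta E(u'(t))+E(u(\theta t))\big).$$
Every flow line satisfies $\int_0^\infty E\le\|u(0)-p\|^2/(2a)$. Thus
$$\sup_t\|u(\theta t)-u'(t)\|^2\le M\theta+M\theta^{-1}\int_0^\infty E(u).$$
Choose $\theta$ small, and then let $u$ be a sufficiently late tail of a given flow line. The right side is then as small as we wish. Symmetry and Theorem 7 finish the proof. ∎

For convex functions, the common value of the defect has a geometric description.

**Theorem 9.** *Let $\Psi$ be proper, lower semicontinuous and convex, with $\min\Psi=0$ attained. Then $\Delta(\Psi)$ equals each of the following.*

(i) *The defect of any method for the operator $\partial\Psi$.*

(ii) *$\Delta(\tilde\Psi)$, for any lower semicontinuous convex $\tilde\Psi$ with $c\Psi\le\tilde\Psi\le c'\Psi$, where $c,c'>0$.*

(iii) *The defect of the successive projections $y_{j+1}=P_{K_{j+1}}y_j$, where $K_j=\{\Psi\le2^{-j}\}$, with arbitrary starting index and point.*

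(iv) *The defect of the accelerated method*
$$y_n=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\qquad x_{n+1}=J_{s\partial g}(y_n-s\nabla f(y_n)),\qquad x_0=x_1\in\operatorname{dom}g .$$
*Here $\Psi=f+g$, $f$ is convex on $H$ with $L$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, $0<s\le1/L$, and $t_n=1+(n-1)/\tau$ with $\tau>2$.*

*In (iii) and (iv) also, zero defect is equivalent to strong convergence of all orbits to minimizers.*

*Proof.* Write $F=\operatorname{argmin}\Psi$ and fix $p\in F$.

*Step 1: proof of (i).* Estimate (8) also holds for $\rho'=0$, with $u'$ a gradient trajectory and $W'=\|\dot u'\|$. By (6), $\int W'^2=\Psi(u'(N))$.

Given $u'$, start $u$ at a late point of $u'$. Given $u$, start $u'$ at $J_{\rho\partial\Psi}u(N)$ with $N$ large. At that point $\Psi\le\|u(N)-p\|^2/(2\rho)$. In both cases the right side of (8) is small. Now apply Theorems 7 and 8(a).

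*Step 2: proof of (ii).* For gradient trajectories $u$ of $\Psi$ and $u'$ of $\tilde\Psi$, (6) gives
$$\tfrac12\tfrac d{dt}\|u(\theta t)-u'(t)\|^2\le\theta c^{-1}\tilde\Psi(u'(t))+c'\Psi(u(\theta t)).$$
Conclude as in Theorem 8(b).

*Step 3: proof of (iii).* The projections satisfy Lemma 1 with $\epsilon_n=0$. For a gradient trajectory $u$, let $\sigma_j$ be the first time at which $u\in K_j$. Then $\Psi(u)>2^{-j-1}$ on $[\sigma_j,\sigma_{j+1})$. If the $\sigma_j$ are bounded, $u$ reaches $F$ in finite time. So in all cases $d(u(\sigma_j),F)\to\lim_t d(u(t),F)$ and $\int_{\sigma_j}^\infty\Psi(u)\to0$.

Given $u$, start the projections at $y_J=u(\sigma_J)$. On $[\sigma_j,\sigma_{j+1})$ we have $\Psi(y_j)\le2\Psi(u)$. Also $P_{K_{j+1}}$ is nonexpansive and fixes $u(\sigma_{j+1})$. By (6),
$$\|u(\sigma_{j+1})-y_{j+1}\|^2\le\|u(\sigma_{j+1})-y_j\|^2\le\|u(\sigma_j)-y_j\|^2+2\int_{\sigma_j}^{\sigma_{j+1}}\Psi(u).$$
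The sum of the last terms over $j\ge J$ tends to $0$ as $J\to\infty$.

Conversely, given $\{y_j\}$, start $u$ at $y_J\in K_J$. If $z\in K_j$, then $(z+p)/2\in K_{j+1}$, so $\langle y_j-y_{j+1},z+p-2y_{j+1}\rangle\le0$. This implies
$$\|y_{j+1}-z\|^2\le\|y_j-z\|^2+\|y_j-p\|^2-\|y_{j+1}-p\|^2 .$$
Take $z=u(\sigma_j)$. By (6), $\|u(t)-y_{j+1}\|$ does not increase on $[\sigma_j,\sigma_{j+1}]$. Hence
$$\|u(\sigma_j)-y_j\|^2\le\|y_J-p\|^2-\lim_i\|y_i-p\|^2,$$
and the right side tends to $0$ as $J\to\infty$.

*Step 4: estimates for (iv).* We recall the computation of [12]. For every $z$,
$$2s\Psi(x_{n+1})+\|x_{n+1}-z\|^2\le2s\Psi(z)+\|y_n-z\|^2 .$$
Put $z_n=x_n+(t_n-1)(x_n-x_{n-1})$ and
$$\mathcal E_n(v)=2st_n^2\Psi(x_n)+\|z_n-v\|^2,\qquad G_n=t_n^2\big(2s\Psi(x_n)+\|x_n-x_{n-1}\|^2\big).$$
The choices $z=x_n+(v-x_n)/t_{n+1}$ and $z=x_n$ give, with $c_0=2s(\tau-2)/\tau^2$,
$$\begin{aligned}\mathcal E_{n+1}(v)+c_0n\Psi(x_n)&\le\mathcal E_n(v)+2st_{n+1}\Psi(v),\\ G_{n+1}+(2t_n-1)\|x_n-x_{n-1}\|^2&\le G_n+2s(t_{n+1}^2-t_n^2)\Psi(x_n).\end{aligned}\tag{11}$$
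Let $X_N=\sum_{n\ge N}n\big(\Psi(x_n)+\|x_n-x_{n-1}\|^2\big)$. Taking $v=p$ shows that $X_1$ is at most a constant times $\Psi(x_1)+\|x_1-p\|^2$.

The sequence $G_n$ converges and $\sum G_n/n<\infty$. So $G_n\to0$, and in particular $z_n-x_n\to0$. Since $\mathcal E_n(v)$ is nonincreasing for each $v\in F$, the limit of $d(x_n,F)$ exists. It vanishes exactly when $\{x_n\}$ converges strongly to a point of $F$.

*Step 5: proof of (iv).* Let $u$ be a gradient trajectory with $u(0)=x_N$. Put $Y=\int_0^\infty\Psi(u)$ and $u_n=u(\theta(n^2-N^2))$. By (6) and $t_n-1\le n$,
$$\|z_n-u_{n+1}\|^2-\|z_n-u_n\|^2\le2\theta(2n+1)\Psi(x_n)+2n\|x_n-x_{n-1}\|\,\|u_{n+1}-u_n\| .$$
Again by (6),
$$\sum_{n\ge N}t_{n+1}\Psi(u_{n+1})\le Y/\theta,\qquad \sum_{n\ge N}n\|u_{n+1}-u_n\|^2\le3\big(Y+\theta N^2\Psi(x_N)\big).$$
Combining these with (11) at $v=u_{n+1}$, we obtain
$$\sup_{n\ge N}\|z_n-u_n\|^2\le G_N+6\theta X_N+\frac{2sY}\theta+4\sqrt{X_N\big(Y+\theta N^2\Psi(x_N)\big)} .$$

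Given $\{x_n\}$, the quantity $Y$ is bounded independently of $N$. Choose $\theta$ large and then $N$ large; the right side is small.

Given a gradient trajectory, take $N=1$ and start the method at a late point of it. Then $X_1$ is bounded, while $Y$ and $G_1=2s\Psi(x_1)$ tend to $0$. Choose $\theta$ small and then the point late; the right side is again small. ∎

**Corollary 10.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, and let its VIP be solvable. Korpelevich's method, with steps in a compact subset of $(0,1/L)$, converges strongly for all starting data if and only if the proximal point algorithm for $A+N_C$ does.*

*Likewise, for a $\kappa$-strict pseudocontraction with a fixed point, the Mann iteration has the same defect for all step sequences that stay in a compact subset of $(0,1-\kappa)$.*

*Proof.* Apply Lemma 3 and Theorem 8(a). ∎

**Corollary 11.** *Let $C_1,\dots,C_m$ be closed convex sets with a common point. If one of the following iterations converges strongly for all starting data, then all of them do:*

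(i) *relaxed projections in any order that visits every set in each block of $k$ steps, with relaxation parameters in $[\epsilon,2-\epsilon]$;*

(ii) *simultaneous projections with weights bounded away from zero;*

(iii) *successive projections onto the sets $\{x:\max_i d(x,C_i)\le2^{-j/2}\}$.*

*Proof.* Take $B_i=N_{C_i}$. By Theorems 7 and 8(b), the defect in (i) and (ii) is $\Delta(\frac12\sum_i d(\cdot,C_i)^2)$. Apply Theorem 9(ii) and (iii) with $\Psi=\max_i d(\cdot,C_i)^2$. ∎

**Corollary 12.** *Assume that every $B_i$ is odd and that hypothesis (a) or (b) of Theorem 8 holds. Then every orbit converges strongly. In particular, Korpelevich's method in Corollary 10 converges strongly if $C=-C$ and $A$ is odd.*

*Proof.* The mapping $\sum\omega_iJ_{B_i}$ is odd and firmly nonexpansive. The iterates of such a mapping converge strongly, by Baillon, Bruck and Reich [17]. Hence $\Delta_\omega=0$. ∎

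**Remark 13.** (i) Every counterexample now transfers. For Hundal's two sets [4], all the iterations of Corollary 11 fail to converge strongly for some starting data, and so does the corresponding instance of (2).

(ii) In the setting of Example 5, the extragradient correction and the summable regularization in (2) never change the defect.

(iii) Our statements concern all starting data, not one prescribed starting point. Theorem 9(iv) does not include the critical value $\tau=2$.

## 4. Weak Convergence Theorem

In this section we show that the ratios in Theorem 8(a) can matter, and we determine exactly how. For $m=2$, write $\Delta_\omega$ for $\Delta_{(\omega,1-\omega)}$. When $\Delta_\omega>0$, every method with these ratios has an orbit that converges weakly but not strongly.

**Theorem 14.** *For $E\subset(0,1)$ the following are equivalent.*

(i) *$E$ is a $G_\delta$ set.*

(ii) *$E=\{\omega:\Delta_\omega=0\}$ for two maximal monotone operators with a common zero on a separable Hilbert space.*

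(iii) *$E=\{\omega:\Delta_\omega=0\}$ for two $\frac12$-ism mappings $A_1,A_2:\ell^2\to\ell^2$ with $A_10=A_20=0$.*

*Proof.* Clearly (iii) implies (ii).

Assume (ii), and put $V_\omega=\omega J_{B_1}+(1-\omega)J_{B_2}$. The function $\inf_n d(V_\omega^nx,F)$ is $1$-Lipschitz in $x$ and upper semicontinuous in $\omega$. So $E$ is the intersection of its zero sets in $\omega$ over a countable dense set of points $x$. This gives (i).

We now prove that (i) implies (iii). As in Baillon's example [3], we use a chain of ever slower stages that carry $e_j$ to $e_{j+1}$. The new ingredient is a linear device that blocks a stage for prescribed values of $\omega$.

*Step 1: reduction.* Write $A_\omega^*=\omega A_1+(1-\omega)A_2$. We have $A_i=B_i^{1/2}$ with $B_i$ maximal monotone. The iteration of $I-\frac12A^*_\omega$ is a method with ratios $(\omega,1-\omega)$ both for $(A_1,A_2)$ and for $(B_1,B_2)$. By Theorems 7 and 8(a), $\Delta_\omega$ is therefore the defect of
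$$\dot u=-A_\omega^* u. \tag{12}$$

The norm of each solution is nonincreasing. So, for an orthogonal sum of such systems, all solutions converge strongly exactly when this holds in every summand. The set $(0,1)\setminus E$ is a countable union of compact sets. If it is empty, take $A_i=I$. Otherwise it suffices to treat $E=(0,1)\setminus K$ with $K$ compact and nonempty.

For a piecewise smooth curve $\zeta$ with finitely many jumps, define its *residual* for a mapping $A$ as $\int\|\dot\zeta+A\zeta\|$ plus the sum of the lengths of the jumps. If $A$ is monotone and Lipschitz, the solution of $\dot u=-Au$ with the same starting point stays within the residual of $\zeta$. Put $\delta_j=2^{-j-3}$.

*Step 2: a transfer.* Let $e_j,g_j,e_{j+1}$ be orthonormal. Take an integer $n$ and put $h=\pi/(2n)$. Define $q_0=e_j$ and, for $1\le l\le n$,
$$\begin{aligned}q_l&=\cos(lh)\,e_j+\sin(lh)\,g_j,& v_l&=\sin(lh)\,e_j-\cos(lh)\,g_j,\\ q_{n+l}&=\cos(lh)\,g_j+\sin(lh)\,e_{j+1},& v_{n+l}&=\sin(lh)\,g_j-\cos(lh)\,e_{j+1}.\end{aligned}$$
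Then $q_{l-1}=\cos h\;q_l+\sin h\;v_l$ and $\langle v_l,q_l\rangle=0$. Also $\langle v_i,q_l\rangle\le0$ for $i\le l$. For $0<\vartheta\le\frac12$ put
$$N_jx=\sum_{l=1}^{2n}\vartheta^l\langle v_l,x\rangle_+\,v_l .$$
This mapping is $1$-ism and vanishes on the ray $\mathbb R_+e_{j+1}$.

Let $p_l=\cos^l(h)\,q_l$ and $\tau\ge1$. For $l=1,\dots,2n$ in turn, follow the curve
$$p_l+\exp(-\vartheta^lt)(p_{l-1}-p_l),\qquad 0\le t\le\tau\vartheta^{-l},$$
and then jump to $p_l$. At the end, jump to $e_{j+1}$.

On the $l$th leg, the $l$th term of $N_j$ cancels the velocity and the earlier terms vanish. The later terms have total norm at most $2\vartheta^{l+1}$. So the residual for $N_j$ is at most
$$2n\big(\exp(-\tau)+2\vartheta\tau\big)+\pi^2/(4n).$$
Choose $n$, then $\tau$, then $\vartheta$, so that this is at most $\delta_j$.

We obtain a curve $\gamma_j$ on an interval $[0,T_j]$, with $T_j\ge1$, from $e_j$ to $e_{j+1}$. It has nonnegative coordinates, norm at most $1$, and total variation at most $5$.

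*Step 3: a resonant damper.* Let $K_j=\{s\in[0,1]:d(s,K)\ge1/j\}$. For $0<\epsilon\le1/j$, let $\Sigma$ be a maximal $\epsilon$-separated subset of $K_j$, so that $|\Sigma|\le2/\epsilon$. Put $\Gamma=\epsilon^{-3/4}$. On the real Euclidean space $Y_j=\mathbb Rg_j\oplus\mathbb C^\Sigma$ define
$$L_{j,\omega}(x,y)=\Gamma\Big(\sum_{s\in\Sigma}\operatorname{Re}y_s,\ \Big(\big(1+\mathrm i\tfrac{\omega-s}\epsilon\big)y_s-x\Big)_{s\in\Sigma}\Big).$$
This operator is affine in $\omega$, and $\langle L_{j,\omega}(x,y),(x,y)\rangle=\Gamma\|y\|^2$.

For $\omega\in K$, let $\xi_j\in\mathbb C^\Sigma$ have the entries $(1+\mathrm i(\omega-s)/\epsilon)^{-1}$. The real part of each entry equals its squared modulus. Hence
$$\|\xi_j\|^2\le2j^2\epsilon,\qquad \|L_{j,\omega}(1,\xi_j)\|=\Gamma\|\xi_j\|^2\le2j^2\epsilon^{1/4}.$$
Fix $\epsilon=\epsilon_j$ so small that, for all $\omega\in K$,
$$5\|\xi_j\|+T_j\|L_{j,\omega}(1,\xi_j)\|\le\delta_j. \tag{13}$$

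*Step 4: the mappings.* Let $H$ be the orthogonal sum of the lines $\mathbb Re_j$ and the spaces $Y_j$, $j\ge1$. Let $P_j$ be the projection onto $Y_j$. Choose $\nu_j\in(0,2^{-j}]$ successively so that, for all $\omega\in[0,1]$,
$$\nu_j^{1/2}(\|L_{j,\omega}\|+1)^2\le1,\qquad 2T_j\nu_j^{1/2}\le\delta_j,\qquad \nu_{j+1}T_j/\nu_j\le\delta_j. \tag{14}$$
Define
$$A_\omega^*=\sum_j\nu_j\big(N_j+L_{j,\omega}P_j+\nu_j^{1/2}P_j\big),\qquad A_1=A_1^*,\quad A_2=A_0^* .$$
This is consistent with Step 1, since the sum is affine in $\omega$.

The mapping $\sum\nu_jN_j$ is $1$-ism because $\sum\nu_j\le1$. The block diagonal linear part is $1$-ism by the first condition in (14). Hence $A_1$ and $A_2$ are $\frac12$-ism, and both vanish at $0$.

*Step 5: if $\omega\in K$, some solution does not converge strongly.* Consider the curve $\gamma_j+\langle\gamma_j,g_j\rangle\xi_j$ from $e_j$ to $e_{j+1}$, traversed with time scaled by $\nu_j$. Along it, all terms of $A_\omega^*$ with index less than $j$ vanish. Among the later terms only $\nu_{j+1}N_{j+1}$ can be nonzero, and its norm is at most $\nu_{j+1}$.

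By Step 2, (13) and (14), the residual of this curve for $A_\omega^*$ is at most $4\delta_j$. Since $\sum4\delta_j=\frac12$, the solution of (12) from $e_1$ passes within $\frac12$ of every $e_j$, at times tending to infinity. It is therefore not norm convergent.

*Step 6: if $\omega\notin K$, every solution converges strongly.* Let $u$ solve (12) and put $r=\|u(0)\|$. For large $j$ we have $\omega\in K_j$, so there is $s\in\Sigma$ with $|\omega-s|\le\epsilon=\epsilon_j$.

Write $P_ju=(x,y)$, and use the time variable $\sigma=\nu_jt$. The equation for $\|u\|^2$ gives
$$\int_0^\infty\big(\|N_ju\|^2+\Gamma\|y\|^2+\nu_j^{1/2}x^2\big)\,d\sigma\le r^2/2 .$$
Put $\chi=\langle N_ju,g_j\rangle+\nu_j^{1/2}x$, so that $\int\chi^2\,d\sigma\le r^2$. The equations for $x$ and $y_s$ are
$$x'=-\Gamma\sum_{s'\in\Sigma}\operatorname{Re}y_{s'}-\chi,\qquad y_s'=\Gamma x-\Big(\Gamma\big(1+\mathrm i\tfrac{\omega-s}\epsilon\big)+\nu_j^{1/2}\Big)y_s .$$
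The coefficient of $y_s$ has modulus at most $3\Gamma$. By Young's inequality,
$$(x\operatorname{Re}y_s)'\ge\tfrac\Gamma2x^2-\Gamma\big(5+\sqrt{2/\epsilon}\big)\|y\|^2-\tfrac12\chi^2 .$$
Since $|x\operatorname{Re}y_s|\le r^2/2$, integration yields
$$\int_0^\infty x^2\,d\sigma\le\Gamma^{-1}\big(8+\sqrt{2/\epsilon}\big)r^2\le10\,\epsilon_j^{1/4}r^2 .$$

Let $Q_j$ be the projection onto the sum of the spaces $\mathbb Re_i$ and $Y_i$ with $i>j$. The terms of $A_\omega^*$ with index greater than $j$ cannot increase $\|Q_ju\|$. Those with index less than $j$ do not affect it. With $\beta=\langle u,e_{j+1}\rangle$ we therefore have
$$(\|Q_ju\|^2)'\le2\sum_{l=1}^n\vartheta^{n+l}\big(x\sin(lh)-\beta\cos(lh)\big)_+\,\beta\cos(lh)\le x^2/2 .$$
Consequently
$$\sup_t\|Q_ju(t)\|^2\le\|Q_ju(0)\|^2+5\epsilon_j^{1/4}r^2\longrightarrow0\qquad(j\to\infty).$$
Each $I-Q_j$ has finite rank, so the trajectory is relatively compact. It converges weakly to a common zero by Step 1 of the proof of Theorem 7. Hence it converges strongly. ∎

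We close with an illustration.

**Example 15.** Take for $E$ the irrational numbers in $(0,1)$. We obtain $\frac12$-ism mappings $A_1,A_2$ on $\ell^2$ for which
$$x_{n+1}=(I-\lambda_2A_2)(I-\lambda_1A_1)x_n,\qquad \lambda_1,\lambda_2\in(0,1),$$
always converges weakly, and converges strongly from every point exactly when $\lambda_1/\lambda_2$ is irrational. No pair with a common zero does the same with "rational" in place of "irrational", because the rationals are not a $G_\delta$ set. By Theorem 8(b), no dependence on the ratio is possible if both mappings are gradients.
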